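\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of the Universal Convex Barrier\\ in Neural Network Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex relaxations certify a neural network by enclosing its computations in a convex set. Mao, Zhang and Vechev proved a \emph{universal convex barrier}: the resulting bounds can be arbitrarily loose, even if exact convex hulls are taken over windows spanning any fixed fraction $\alpha<1$ of the layers. We give a shorter proof that needs no lemma. It uses a network of width two that evaluates the same ReLU twice, once early and once late, and subtracts the results. The output is always zero, yet a small table exhibits a feasible point of the relaxation with a prescribed nonzero output. At depth $L$, the example defeats all windows of at most $L-3$ layers, which is best possible. A variant of the argument extends the barrier to every continuous non-polynomial activation.
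\end{abstract}

\section{Introduction}

A small change to its input can alter the prediction of a neural network \citep{szegedy}. Certification excludes this by bounding the output over a whole set of inputs, and a method is \emph{complete} if its bounds are always exact. Since exact verification is intractable in general \citep{katz}, scalable methods optimize over a convex relaxation of the network instead \citep{wong}.

\paragraph{The Universal Convex Barrier}
Relaxing one neuron at a time loses precision \citep{salman,baader}, which has motivated constraints that couple several neurons or layers \citep{singh,prima,gcp}. \citet{mao} showed that these do not restore completeness. Their main result (Theorem~4.2) states that the optimal relaxation over windows of $\max(1,\lfloor\alpha L\rfloor)$ out of $L$ layers has unbounded error for every $\alpha\in(0,1)$.

Their argument starts with the layerwise case, using two lemmas on projections of the constraint system. One subnetwork bends the input set into a nonconvex curve, and a second measures the distance to a point of the convex hull that lies off the curve. A pumping lemma then separates the two subnetworks and splits the overlapping window constraints into two blocks. Relative error and other activations each require a further construction.

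\paragraph{This Work: Computing One ReLU Twice}
We use the network $\rho(t)-\rho(t)$, where $\rho$ is the ReLU, with one term evaluated in the first activation layer and the other in the last. Its true bounds are zero, so it remains only to write down one feasible point with a nonzero output.

Two ingredients come from \citet{mao}. One is padding a network with idle layers. The other is averaging two executions and then continuing exactly, which they use for sigmoid-like activations (their App.~J) together with a bridging lemma and universal approximation. Our simplification is the choice of network, for which the whole verification can be read from a table.

\paragraph{Key Contributions}
\begin{itemize}
\item We prove the barrier directly from the definition of the relaxation. One example gives the layerwise, cross-layer and relative-error statements for ReLU networks (\S\ref{sec:relu}).
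\item We extend the barrier to all continuous non-polynomial activations, removing two hypotheses from the earlier cross-layer result (\S\ref{sec:general}).
\item We show that the ReLU example has the smallest possible depth and width (\S\ref{sec:complete}).
\end{itemize}
The proof of the main theorem uses only \S\ref{sec:background} and \S\ref{sec:relu}. Further related work is reviewed in App.~\ref{app:related}.

\section{Background}\label{sec:background}

We work in the setting of \citet[\S2]{mao}.

\subsection{Networks and Runs}
The input set $X\subset\R^d$ is a compact convex polytope with more than one point. A network of odd depth $L$ is a composition $f=f_L\circ\cdots\circ f_1:\R^d\to\R$. Its odd layers are affine, and its even layers apply an activation coordinatewise. Both kinds count towards the depth. The activation is $\rho(s)=\max(s,0)$ unless another is specified.

An \emph{assignment} $v=(v^{(0)},\dots,v^{(L)})$ gives a value to the input and to each layer. It is a \emph{run} on layers $i,\dots,j$ if $v^{(m)}=f_m(v^{(m-1)})$ for $i<m\le j$. A \emph{true run} is a run on layers $0,\dots,L$ with $v^{(0)}\in X$.

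\subsection{Layerwise and Cross-Layer Relaxations}
For $1\le r\le L$, the relaxation $\gP_r$ starts from $\gC_0=\{v: v^{(0)}\in X\}$ and adds one constraint for each \emph{window} $i,\dots,i+r$. For $i=0,\dots,L-r$, it sets
\begin{align*}
S_i&=\{v^{(i)}: v\in\gC_i\},\\
H_i&=\conv\{\text{runs on layers } i,\dots,i+r \text{ that start in } S_i\},\\
\gC_{i+1}&=\{v\in\gC_i:(v^{(i)},\dots,v^{(i+r)})\in H_i\}.
\end{align*}
The assignments in $\gC_{L-r+1}$ are \emph{feasible}. The bounds $\ell(f,\gP_r,X)$ and $u(f,\gP_r,X)$ are the infimum and supremum of their outputs $v^{(L)}$. The case $r=1$ is the optimal layerwise relaxation.

Every $\gC_i$ is convex. It also contains all true runs, since a true run in $\gC_i$ passes through $S_i$ and hence lies in $\gC_{i+1}$. A weaker relaxation with the same windows replaces each $H_i$ by a superset, so a barrier for $\gP_r$ applies to it too.

\section{Layerwise and Cross-Layer Incompleteness}\label{sec:relu}

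We begin with the idea. For $t\in[-2,2]$, let a network compute $\rho(t)$, carry it alongside $t$ through many layers, and finally compare it with a fresh evaluation of $\rho(t)$. At the two ends of the interval, the pair $(t,\rho(t))$ equals $(2,2)$ and $(-2,0)$. Convexity admits their midpoint $(0,1)$, where the comparison fails because $\rho(0)\neq1$. A window that contains only one of the two evaluations cannot exclude this.

\begin{thm}\label{thm:main}
Let $L\ge5$ be odd and $T\in\R$. There is a ReLU network $f$ of depth $L$, with hidden layers of width two, such that $f=0$ on $X$ and, for every $1\le r\le L-3$, the relaxation $\gP_r$ has a feasible assignment with output $-T$.
\end{thm}

\begin{proof}
As $X$ has more than one point, there is an affine map $t:\R^d\to\R$ with $t(X)=[-2,2]$. Pick $x_\pm\in X$ with $t(x_\pm)=\pm2$. Set
\[
f_1(x)=(t(x)+2,\;t(x)),\qquad f_{L-2}(a,b)=(a-2,\;b),\qquad f_L(a,b)=T(a-b),
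\]
and let all other affine layers be the identity. Then layers $3,\dots,L-3$, if there are any, fix nonnegative vectors.

The first row below is the true run from $x\in X$, where $t=t(x)$. It shows that $f=0$ on $X$. The rows $p$ and $q$ are the true runs from $x_\pm$, and the last row defines an assignment $w$.
\[
\begin{array}{ccccccc}
\toprule
\text{layer} & 0 & 1 & 2,\dots,L-3 & L-2 & L-1 & L\\
\midrule
\text{true run} & x & (t+2,t) & (t+2,\rho(t)) & (t,\rho(t)) & (\rho(t),\rho(t)) & 0\\
\midrule
p & x_+ & (4,2) & (4,2) & (2,2) & (2,2) & 0\\
q & x_- & (0,-2) & (0,0) & (-2,0) & (0,0) & 0\\
w & \tfrac12(x_++x_-) & (2,0) & (2,1) & (0,1) & (0,1) & -T\\
\bottomrule
\end{array}
\]
Thus $w=\frac12(p+q)$ on layers $0,\dots,L-2$, and $w$ is a run on layers $2,\dots,L$.

Since $X$ is convex, $w\in\gC_0$. Suppose that $w\in\gC_i$ with $i\le L-r$, and consider the window $i,\dots,i+r$.
\begin{itemize}
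\item If $i\le1$, the window ends by layer $L-2$. On it, $w$ is the midpoint of two true runs.
\item If $i\ge2$, then $w$ is itself a run on the window, starting at $w^{(i)}\in S_i$.
\end{itemize}
In both cases the restriction of $w$ lies in $H_i$, so $w\in\gC_{i+1}$. By induction, $w$ is feasible.
\end{proof}

The main theorem of \citet{mao} follows by choosing the depth.

\begin{cor}[Universal convex barrier]\label{cor:barrier}
For every $\alpha\in(0,1)$ and $T>0$, there are ReLU networks $f,g$ of some depth $L$ such that, with $r=\max(1,\lfloor\alpha L\rfloor)$,
\[
\ell(f,\gP_r,X)\le\min f(X)-T,\qquad u(g,\gP_r,X)\ge\max g(X)+T.
\]
\end{cor}

\begin{proof}
Take an odd $L\ge5$ with $\alpha L<L-2$, so that $r\le L-3$. Apply Theorem~\ref{thm:main} with $T$ to get $f$ and with $-T$ to get $g$.
\end{proof}

Their layerwise barrier (Theorem~3.3) is the case $L=5$, $r=1$ of Theorem~\ref{thm:main}. Their relative-error results (App.~I) follow as well, since the relaxed interval contains $[-T,0]$ while the true range is a single point. To get a nonconstant example, use the last layer $(T+\varepsilon)a-Tb$ with $\varepsilon>0$. The true range becomes $[0,2\varepsilon]$, and the same $w$ remains feasible.

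\section{Incompleteness for General Activations}\label{sec:general}

The cross-layer result of \citet[App.~J]{mao} covers a continuous non-polynomial activation $\sigma$ under two further hypotheses: $\sigma$ is injective, and $\sigma(\frac{a+b}{2})=\frac{\sigma(a)+\sigma(b)}{2}$ for some $a<b$. GELU violates the first and softplus the second.

The second hypothesis lets a midpoint pass through the idle layers. We avoid it by exchanging coordinates. If a layer acts coordinatewise, the inputs $(s,s)$ and $(s',s')$ have the same average output as $(s,s')$ and $(s',s)$, whatever the activation. One assignment can therefore be an average of true runs on the early windows and an average of exchanged runs on the late ones. Injectivity plays no role in this argument.

\begin{thm}\label{thm:general}
Let $\sigma:\R\to\R$ be continuous and not a polynomial, let $L\ge5$ be odd, and let $T,\varepsilon>0$. There are $\sigma$-networks $f,g$ of depth $L$ with $|f|,|g|\le\varepsilon$ on $X$ such that $\ell(f,\gP_r,X)\le-T$ and $u(g,\gP_r,X)\ge T$ for every $1\le r\le L-4$.
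\end{thm}

The proof is in App.~\ref{app:general}. Like the earlier proof for such activations, it uses universal approximation to build the two ends of the network. Since $\max(1,\lfloor\alpha L\rfloor)\le L-4$ for large $L$, both the absolute and the relative error are unbounded for every $\alpha\in(0,1)$.

\section{The Threshold for Completeness}\label{sec:complete}

We next ask whether a smaller ReLU example exists. The two outer layers of a network are affine and cost no precision, and a layer of width one always has a convex image. These observations give the following converse, proved in App.~\ref{app:complete}.

\begin{prop}\label{prop:complete}
Let $f$ be a ReLU network of depth $L\ge3$, and let $1\le r\le L$. If $r\ge L-2$, or if all hidden layers have width one, then $\ell(f,\gP_r,X)=\min f(X)$ and $u(f,\gP_r,X)=\max f(X)$.
\end{prop}

With Theorem~\ref{thm:main}, this shows that $\gP_r$ is complete for ReLU networks of depth $L$ if and only if $r\ge L-2$. For a given $r$, taking the least odd $L\ge r+3$ in Theorem~\ref{thm:main} yields a counterexample of minimum depth and minimum width.

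\section{Discussion}

\paragraph{Scope}
Our results are worst-case statements about relaxations over windows of consecutive layers. They do not affect the positive results of \citet{mao} on network transformations and partitioning, which we do not reprove. For general activations, we leave the case $r=L-3$ open. The barrier does not depend on that case.

\paragraph{Implications}
The barrier needs only two neurons whose inputs change sign. A single linear equality between their outputs would certify our example exactly, but no window contains both neurons together with their inputs. This suggests that it may be useful to group neurons by what they compute, even when they are far apart in the network.

\section{Conclusion}

We derived the universal convex barrier from the identity $\rho(t)-\rho(t)=0$ and one explicit feasible assignment. The example has minimum depth and width and determines the window length needed for completeness. Exchanging coordinates between two runs carries the barrier over to every continuous non-polynomial activation.

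\appendix

\section{Related Work}\label{app:related}

\paragraph{Barriers to Certification}
\citet{salman} measured the gap left by optimal single-neuron relaxations. \citet{baader} proved that these relaxations cannot precisely analyze any network for the maximum of two variables. The closest work is \citet{mao}, to whom the model and Corollary~\ref{cor:barrier} are due. We know of no subsequent proof of their barrier. They also report a Lean formalization; our comparison is with their written proofs.

\paragraph{Multi-Neuron Relaxations}
Practical methods tighten bounds by using all inputs of a neuron \citep{tjand}, groups of neurons within a layer \citep{singh,prima}, cutting planes across layers \citep{gcp}, or a heuristically chosen subset of neurons \citep{shmuel}.

\paragraph{Origins of the Techniques}
The function $\rho(t)-\rho(t)$ appears in \citet[App.~C]{mao} with both terms in one layer, as an example on which multi-neuron relaxations succeed. We delay one of the terms. Shifting a bounded value so that it passes unchanged through ReLUs is standard in the study of narrow networks \citep[e.g.,][]{hanin}. Locally consistent averages that come from no global distribution are familiar from graphical models \citep{wj}, and the exchange in \S\ref{sec:general} resembles cut-and-paste arguments in communication complexity \citep{kn}.

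\section{Deferred Proof in \S\ref{sec:general}}\label{app:general}

We use the following form of the universal approximation theorem \citep[Theorem~1]{leshno}. If $\sigma$ is continuous and not a polynomial, then every continuous map from a compact subset of $\R^n$ to $\R^m$ is a uniform limit of maps $B\circ\sigma\circ A$ with $A$ and $B$ affine. We call such maps \emph{shallow networks}. Here and in App.~\ref{app:complete}, we write $F_i=f_i\circ\cdots\circ f_1$, with $F_0$ the identity.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $L=2k+5$ with $k\ge0$. We construct $f=D\circ\psi^k\circ E$ from shallow networks $E$, $\psi$ and $D$, where $\psi^k$ is the $k$-fold iterate. After adjacent affine maps are merged, $f$ has $k+2$ activation layers and hence depth $L$.

\emph{The idle layers.}
Choose $a<b$ with $\sigma(a)\ne\sigma(b)$. Move $a$ to the last point of $[a,b]$ where $\sigma$ equals $\sigma(a)$. Then move $b$ to the first point of the new interval where $\sigma$ equals $\sigma(b)$. The continuous function
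\[
\psi(s)=\frac{\sigma(a+(b-a)s)-\sigma(a)}{\sigma(b)-\sigma(a)}
\]
fixes $0$ and $1$ and takes neither value on $(0,1)$. By the intermediate value theorem, it maps $(0,1)$ onto $(0,1)$. We let $\psi$ act coordinatewise on $\R^2$. It then fixes the corners of the unit square and preserves the Z-shaped path
\[
Z=\bigl([0,1]\times\{0,1\}\bigr)\cup\{(s,s):0\le s\le1\}.
\]

\emph{The first subnetwork.}
Start with a continuous map $E=(E_1,E_2)$ from $X$ onto $Z$, obtained by mapping $X$ affinely onto an interval and tracing the path. Choose $c,c'\in(0,1)$ with $\psi^k(c)=\frac13$ and $\psi^k(c')=\frac23$. Fix $x,x'\in X$ with $E(x)=(c,c)$ and $E(x')=(c',c')$, and fix preimages $x_1,\dots,x_4$ of the four corners. Define
\[
y=(E_1(x),E_2(x')),\qquad y'=(E_1(x'),E_2(x)),\qquad K=\psi^k(E(X)).
\]
Each $z\in\{y,y'\}$ has two properties.
\begin{itemize}
\item[(a)] For $0\le j\le k$, each of the four open quadrants with apex $\psi^j(z)$ contains one of the points $\psi^j(E(x_m))$, $1\le m\le4$.
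\item[(b)] The point $\psi^k(z)$ has positive distance from $K$.
\end{itemize}
Property (a) holds because $\psi^j(z)\in(0,1)^2$ and the corners are fixed. Property (b) holds because $K\subseteq Z$, while $\psi^k(z)$ is $(\frac13,\frac23)$ or $(\frac23,\frac13)$.

Keep the six inputs fixed and let $y,y',K$ vary with $E$. Both properties are finitely many strict inequalities, and each $\psi^j$ is uniformly continuous on bounded sets. They therefore survive a sufficiently small uniform perturbation of $E$. By universal approximation, we may assume that $E$ is a shallow network.

\emph{The last subnetwork.}
By (b), the function equal to $0$ on $K$ and to $-T-\varepsilon$ at $\psi^k(y)$ and $\psi^k(y')$ is continuous on its compact domain. Let $D$ be a shallow network within $\varepsilon$ of it. Then $|f|\le\varepsilon$ on $X$, and $D(\psi^k(z))\le-T$ for $z\in\{y,y'\}$.

\emph{The feasible assignment.}
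Let $p,q$ be the true runs from $x,x'$. For $e\in\R^2$, let $R(e)$ be the run on layers $3,\dots,L$ obtained by feeding $e$ to $D\circ\psi^k$. On these layers, the true run from any $\xi\in X$ equals $R(E(\xi))$. For $3\le i\le L-2$, the value $R^{(i)}(e)$ is an affine function of $\psi^j(e)$, where $j=\lfloor i/2\rfloor-1\le k$. Since $\psi^j$ acts coordinatewise,
\begin{equation}\label{eq:swap}
R^{(i)}(y)+R^{(i)}(y')=p^{(i)}+q^{(i)}\qquad(3\le i\le L-2).
\end{equation}
No line separates $\psi^j(z)$ from the four points in (a), so it lies in their convex hull. Applying the same affine function gives
\begin{equation}\label{eq:hull}
R^{(i)}(y),\,R^{(i)}(y')\in\conv F_i(X)\qquad(3\le i\le L-2).
\end{equation}

Set $w=\frac12(p+q)$ on layers $0,\dots,L-2$ and $w=\frac12(R(y)+R(y'))$ on layers $3,\dots,L$. By \eqref{eq:swap}, the definitions agree where they overlap. We have $w\in\gC_0$. Suppose that $w\in\gC_i$ with $i\le L-r$.
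\begin{itemize}
\item If $i\le2$, the window ends by layer $L-2$. On it, $w$ is the midpoint of two true runs.
\item If $3\le i\le L-2$, then on the window $w$ is the midpoint of $R(y)$ and $R(y')$. Both pass through $S_i$ by \eqref{eq:hull}, because $S_i$ is convex and contains $F_i(X)$.
\item If $i=L-1$, then $w$ is a run on the window because $f_L$ is affine, and it starts at $w^{(i)}\in S_i$.
\end{itemize}
In each case $w\in\gC_{i+1}$. Hence $w$ is feasible, and $w^{(L)}\le-T$. The same argument with $-D$ in place of $D$ gives $g$.
\end{proof}

\section{Deferred Proof in \S\ref{sec:complete}}\label{app:complete}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
True runs are feasible, so it suffices to show that every feasible output lies in $\conv f(X)$.

If $S_i=F_i(X)$, then every run starting in $S_i$ is part of a true run. Each $v\in\gC_{i+1}$ then satisfies
\begin{equation}\label{eq:exact}
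v^{(j)}\in\conv F_j(X)\qquad(i\le j\le i+r).
\end{equation}
Starting from $S_0=X$ and using $j=i+1$, we find by induction that $S_i=F_i(X)$ whenever $i\le L-r$ and $F_1(X),\dots,F_i(X)$ are convex.

If all hidden layers have width one, these sets are intervals by continuity. We conclude from \eqref{eq:exact} with $i=L-r$ and $j=L$.

If $r\ge L-2$, take $i=\min(1,L-r)$. The set $F_1(X)$ is convex and $i+r\ge L-1$, so \eqref{eq:exact} gives $v^{(L-1)}\in\conv F_{L-1}(X)$ for every feasible $v$. The affine equation $v^{(L)}=f_L(v^{(L-1)})$ holds for all runs on the last window, and hence on their convex hull $H_{L-r}$. Therefore $v^{(L)}\in\conv f(X)$.
\end{proof}

\end{document}
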